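# On identification of random regular Boolean control networks with hidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known criteria for identifying a Boolean control network from input-output data assume observability and return a table of $2^n$ states in arbitrary coordinates. We recover the network itself in a random model. The wiring is regular and has no cycles below a fixed length. The rules are drawn from a sign-symmetric, non-canalizing, chaotic and non-freezing distribution. Samples have uniformly random unknown states and can be divided into a bounded number of portions. Suppose that $m$ random nodes can be pinned and $l$ random nodes can be measured, with $ml\ge n^{1+\varepsilon}$. Then, with high probability, the exact wiring diagram and every rule up to negations can be found in polynomial time from experiments of logarithmic length. If all rules are unate, or all are asymmetric, the network is found up to renaming and negating hidden nodes. Thus access to $n^{1/2+\varepsilon}$ nodes suffices. For parity rules and experiments of length $n^{o(1)}$, the exponent $1/2$ is optimal.

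## 1. Introduction

Boolean networks were introduced by Kauffman [10] as a model of gene regulation. Adding inputs and outputs gives a Boolean control network (BCN). The purpose of identification is to learn from experiments which genes regulate which, and by what logic. If all $n$ nodes are measured and the in-degree is bounded, $O(\log n)$ random state transitions suffice [1]. The problem is much harder when most nodes are hidden.

Cheng and Zhao [5] identified controllable BCNs under a strong observability condition. Wang, Feng and Cheng [14] proposed collecting many samples and dividing each into portions that receive different inputs. They showed that O1-observability is then sufficient. This condition says that any two states are distinguished by some input sequence. They also asked how an unobservable system could be identified.

Besides needing observability, these methods have two limitations. Their data must cover all $2^n$ states. They also determine the system only up to a permutation of the states, which does not preserve the wiring. Indeed, for $n\ge5$, every Boolean network other than a constant or the identity has a complete interaction graph in suitable coordinates [12].

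Hidden structure has been recovered in other settings. Angluin et al. [3] learn classes of acyclic circuits from one output, but may set every wire. Vanelli and Hendrickx [13] allow nodes that are neither excited nor measured, for static analytic networks of known topology. The closest result is that of Anandkumar, Hassidim and Kelner [2]. They reconstruct sparse random graphs from delays along shortest and second shortest paths between about $n^{11/12}$ nodes, and show that about $\sqrt n$ nodes are necessary. Their hidden nodes forward every message. In a BCN, an unknown and evolving state decides whether a signal passes, and the rules must be found as well.

This paper makes three contributions. All concern the random model of Assumptions 1–3 below.

1. With $m$ inputs and $l$ outputs, where $ml\ge n^{1+\varepsilon}$, the exact wiring and all rules up to negations are identified in polynomial time.
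2. For unate rules, and for asymmetric rules, the whole network is identified up to renaming and negating hidden nodes. These networks are unobservable when $m+l=o(n)$, so the question of [14] is answered for them.
3. For parity rules and experiments of length $n^{o(1)}$, access to $n^{1/2-\varepsilon}$ nodes is insufficient, whatever the number of samples.

Section 2 states the problem. Section 3 contains the results, the algorithm and the proofs, and Section 4 concludes. One moment estimate is proved in the appendix.

## 2. Preliminaries

### 2.1. Notations

- Boolean values are $\pm1$. A *rule* is a function $f:\{\pm1\}^K\to\{\pm1\}$, identified with its multilinear expansion $\sum_S\hat f(S)\prod_{k\in S}\xi_k$.
- A *walk* follows the directions of the edges. Its positions are numbered from $0$.
- Paths, cycles, distances and forests ignore directions. Loops and double edges count as cycles.
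- The *cycle rank* of a graph is the number of edges, minus the number of nodes, plus the number of components.
- "W.h.p." means with probability tending to $1$ as $n\to\infty$.

### 2.2. Problem statement

Fix $K\ge2$. Let $\pi_1,\dots,\pi_K$ be permutations of the $n$ nodes. The wiring diagram has the edges $\pi_k(v)\to v$, and the nodes $\pi_k(v)$ are the *regulators* of $v$. There is a set $U$ of $m$ *inputs* and a set $Y$ of $l$ *outputs*. All other nodes are *hidden*. The system is

$$
x_v(t+1)=f_v\big(\bar x_{\pi_1(v)}(t),\dots,\bar x_{\pi_K(v)}(t)\big),\qquad y(t)=(x_j(t))_{j\in Y}. \tag{1}
$$

Here $\bar x_i(t)=x_i(t)$, unless the experimenter *pins* the input $i$ at time $t$ by choosing the value $\bar x_i(t)$.

**Assumption 1.** The permutations are uniform and independent, conditioned on the wiring having no cycle of length at most a constant $g$. The sets $U,Y$ are uniform and independent of each other and of the wiring.

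For a distribution $\mathcal D$ of rules, put $p(S)=\mathbb E\hat f(S)^2$ and $\lambda=\sum_S|S|p(S)$. By Parseval's identity, $p$ is a probability distribution. The number $\lambda$ is the mean sensitivity. Let $\psi(z)$ be the probability that a random rule becomes constant when each argument, independently with probability $z$, is fixed to a random value.

**Assumption 2.** The rules are drawn independently from $\mathcal D$, and independently of the wiring, $U$ and $Y$. The distribution $\mathcal D$ is invariant under negating any argument or the value. Moreover:

- (a) every rule depends on all $K$ arguments and is *non-canalizing*, meaning that fixing one argument never makes it constant;
- (b) $\lambda>1$;
- (c) $\psi(z)<z$ for $0<z<1$.

Condition (b) describes the chaotic phase [6]. Condition (c) says that the stable-core map of [8] has no nontrivial fixed point.

**Assumption 3.** The initial states of the samples are unknown, uniform and independent. As in [14], a sample can be divided into portions that share its initial state.

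**Definition 2.1.** Two networks are *equivalent* if they differ by renaming hidden nodes and replacing $x_v$ by $-x_v$ at some hidden nodes. A rule is *unate* if it is increasing or decreasing in each argument. It is *asymmetric* if negating a nonempty set of arguments never gives $f$ or $-f$.

No experiment distinguishes equivalent networks.

**Example 2.2.** Every sign-symmetric distribution of balanced rules that depend on all arguments satisfies Assumption 2. Indeed, a balanced rule that is canalizing or has degree one equals some $\pm\xi_k$. Together with $p(\emptyset)=0$, this gives (a) and (b). Also $\psi(z)\le\sum_Sp(S)z^{|S|}<z$, since the sum is the expected squared mean of the restricted rule. In particular, the unate rules $\operatorname{sgn}(\pm\xi_1\pm\dots\pm\xi_K)$, with $K$ odd, are covered.

**Example 2.3.** For $K\ge4$, let $\mathcal D$ be uniform on the asymmetric non-canalizing rules. This omits a fraction at most $(4K+2^{K+1})2^{-2^{K-1}}<1/5$ of all truth tables. Let $c_j$ be the probability of being constant on a random $j$-dimensional subcube. Then $c_0=1$, $c_{K-1}=c_K=0$, and

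$$c_j\le\tfrac54\,2^{1-2^j}<\tfrac2{j+2}\le1-\tfrac jK\qquad(1\le j\le K-2).$$

Hence $\lambda=K(1-c_1)>1$ and $\psi(z)=\sum_j\binom Kj(1-z)^jz^{K-j}c_j<z$.

## 3. Identification of BCNs with hidden nodes

**Theorem 3.1.** Fix $K\ge2$, $0<\varepsilon<1$ and $\mathcal D$, and let $g$ be a sufficiently large constant. Suppose that Assumptions 1–3 hold and $ml\ge n^{1+\varepsilon}$. There is an algorithm, given $n$ and these constants, that w.h.p. finds:

1. the wiring diagram, including the positions of the inputs and outputs, up to renaming hidden nodes;
2. every rule, up to negating its arguments and its value;
3. a network equivalent to (1), if $\mathcal D$ is supported on unate rules or is supported on asymmetric rules.

It uses $n^{O(1)}$ samples and time. Each sample is divided into at most $2^{K^2}$ portions, and each portion runs for at most $\log_Kn$ steps. Two portions per sample suffice for part 1.

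Let $a,b$ be the least integers such that

$$\alpha:=mK^a/n\ge\log^{10}n,\qquad \beta:=lK^b/n\ge\log^{10}n,$$

and put $D=a+b$. Then $K^{D+2}\le n^{1-\varepsilon+o(1)}$. Let $A_v^d$ be the set of inputs with a walk of length $d$ to $v$, and let $B_v^d$ be the set of outputs with a walk of length $d$ from $v$. Write $A_v=A_v^a$ and $B_v=B_v^b$. For a set $W$ of nodes, write $A(W)=\bigcup_{v\in W}A_v$ and $B(W)=\bigcup_{v\in W}B_v$.

We recognize $v$ by the rectangle $A_v\times B_v$. Most pairs in it transmit a signal with delay $D$, and every rectangle of this size with that property comes from a node.

Constants are chosen in the following order. First, $C=\lceil4/\varepsilon\rceil$. The integer $h$ comes from Proposition 3.11 and depends only on $\mathcal D$ and $\varepsilon$. The number $\eta>0$ is small in terms of $K$, and $\kappa=\sqrt\eta$. Constants implied by $O(\eta)$ and $O(\kappa)$ depend only on $K$. The number $g$ is chosen last.

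For independent uniform permutations, the numbers of cycles of lengths $1,\dots,g$ converge jointly to independent Poisson variables [7]. The conditioning in Assumption 1 therefore has probability bounded away from zero. We make all probability estimates before conditioning.

### 3.1. Local structure of the wiring

We use the standard method of exposing edges one at a time; see, for example, [11]. Start with some nodes, called *seeds*, and add objects of two kinds.

- A *link* is a walk of length at most $D+2$ with both ends already present.
- A *leg* is a path of length at most $\sqrt{\log n}$ from a present node, a walk of length $a$ from an input to a present node, or a walk of length $b$ from a present node to an output.

Trace each object from a present end. A step is *closing* if it uses a new edge and arrives at a present node. The number of closing steps equals the number of added edges minus the number of added nodes.

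**Lemma 3.2.** Fix $q$. W.h.p., every graph built from $1\le s\le\log^{11}n$ seeds by links and at most $q$ legs has fewer than $2s/\varepsilon$ closing steps.

*Proof.* Stop at closing step number $c=\lceil2s/\varepsilon\rceil$. The new edges split into runs. Each run starts at a present node, passes through new nodes, and ends with a closing step or at the free end of a leg. There are at most $c+q$ runs, so the graph has size at most $N=\log^{13}n$.

An unexposed value of $\pi_k^{\pm1}$ is uniform on at least $n-N$ nodes. A run is specified by its first node, its edge labels and its directions, which gives at most $n^{1-\varepsilon+o(1)}$ choices. Each closes with probability at most $N/(n-N)$. Thus, given the graph exposed so far,

$$\text{the expected number of closing runs is at most }n^{-\varepsilon+o(1)}. \tag{2}$$

The expected number of runs that can end a leg is $n^{o(1)}$. This holds because there are $n^{o(1)}$ short paths, and a new node is an input or an output with probability at most $m/n$ or $l/n$, respectively.

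The expected number of constructions is therefore at most $n^{s}n^{-(\varepsilon-o(1))c}n^{o(1)}\le n^{-s/2}$. Sum over $s$. ∎

**Lemma 3.3.** W.h.p., for every $v$ and $d\le D$,

$$|A_v^d|\le(1+\eta)\alpha K^{d-a}+\log^2n,\qquad |A_v|\ge(1-\eta)\alpha .$$

The same holds with $B,\beta,b$ in place of $A,\alpha,a$.

*Proof.* Explore backwards from $v$, breadth first, for $a$ rounds. Each edge hits a discovered node with conditional probability at most $n^{-\varepsilon+o(1)}$. By a binomial tail bound, with probability $1-O(n^{-2})$, each round $d$ has at most $2C+n^{-\varepsilon/2}K^d$ hits. Under Assumption 1 there are no hits for $d\le g/2$. Hence at least $(1-O(CK^{-g/2})-o(1))K^a\ge(1-\eta/2)K^a$ nodes have a walk of length $a$ to $v$.

At most $K^d$ nodes have a walk of length $d$ to $v$. Chernoff's bounds for sampling without replacement [9], applied to $U$, finish the proof. The argument for $B$ is symmetric. ∎

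The *neighbourhood* of a walk is the union of all paths of length at most $h+1$ that start on it. Given nodes $v,z$, let $W$ be the set of nodes within distance $\sqrt{\log n}$ of $v$ or $z$. A walk is *local* to $v,z$ if it has length at most $D+2$ and both ends lie in $W\cup A(W)\cup B(W)$. Let $H(v,z)$ be the union of the neighbourhoods of all local walks.

**Lemma 3.4.** W.h.p., every $H(v,z)$ has cycle rank at most $C$.

*Proof.* Glue $v$ to $z$, which cannot lower the rank. Every edge of $H$ lies in a connected *piece* of $H$, built from the seeds $v,z$ by one link and at most five legs. By Lemma 3.2, a union of at most $2C+2$ pieces has rank at most $C$.

Let $G$ be a union of pieces, and suppose that no two further pieces raise its rank. Then any two pieces only attach trees to $G$. So each node outside $G$ has one edge leading towards $G$, the same in all pieces that contain the node, and every edge outside $G$ is of this kind. Hence $H$ and $G$ have the same rank.

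If $H$ had rank greater than $C$, we could therefore start from the seeds and raise the rank above $C$ with at most $2C+2$ pieces. This is a contradiction. ∎

For the rest of this subsection and the next, fix a wiring and sets $U,Y$ that satisfy these lemmas.

**Lemma 3.5.** Consider at most $2K^2$ random walks local to fixed nodes $v,z$. They may be dependent, and each may be absent. Suppose that each consists of

- an optional first part of length $a$, which starts at any given input with probability at most $2/\alpha$;
- at most two further edges;
- an optional last part of length $b$, which ends at any given output with probability at most $2/\beta$.

Here first parts start in $U$ and last parts end in $Y$. Then some fixed forest contains all their neighbourhoods with probability at least $1-\eta$.

*Proof.* Call a position *outer* if it lies in a first part at most $a-k$ steps from the start, or in a last part at most $b-k$ steps from the end. By Lemma 3.3, a given node occupies an outer position with probability $O(K^{-k})+o(1)$. Choose the constant $k$ so large that any given edge lies within distance $h+1$ of an outer position with probability at most $\eta/(2C)$.

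Each walk has at most $2k+3$ other positions. The paths of length at most $h+1$ from these positions cover at most $M$ edges in all, where $M$ does not depend on $g$. Every cycle therefore has an edge that they cover with probability at most $M/g\le\eta/(2C)$. Delete such edges from cycles of $H(v,z)$ one at a time. After at most $C$ deletions a forest remains. ∎

**Definition 3.6.** A *stencil* is a set of at most $K^2$ walks of a common length $L\le D+2$ with a common last node $j$. It is *clean* if the union of their neighbourhoods is a tree and none of their first nodes has a second walk of length $L$ to $j$.

For every $v$, fix a walk of length $a$ from each $i\in A_v$ to $v$, and a walk of length $b$ from $v$ to each $j\in B_v$. Let $d\in\{0,1,2\}$. To form a *$(v,d)$-stencil*, choose $j\in B_v$, and choose $i_p\in A_p$ for each of the $K^d$ nodes $p$ with a walk of length $d$ to $v$. Then concatenate the walks from $i_p$ to $p$, from $p$ to $v$, and from $v$ to $j$.

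There are two *shortened* versions. If $v\in Y$, the last part may be omitted. If $v\in U$ and $d=0$, the first part may be omitted instead.

**Lemma 3.7.**

- (a) For each $v$, $d$ and version, all but a fraction $\eta$ of the choices give a clean stencil.
- (b) If $v\ne z$, then $|A_v\cap A_z|\le0.6\alpha$ and $|B_v\cap B_z|\le0.6\beta$.
- (c) If $p\to v$ is not an edge, at most a fraction $3/4+O(\eta)$ of the pairs in $A_p\times B_v$ are joined by a walk of length $D+1$.

*Proof.* (a) Apply Lemma 3.5 to the walks of a random stencil. Include with each walk a different one with the same ends and length, if there is one. A forest cannot contain both.

(b) Take a uniform $i\in A_v$ and its walks of length $a$ to $v$ and to $z$. If both exist and lie in the forest, the walk to $v$ ends with the first edge of the forest path from $v$ to $z$. By Lemma 3.3, this happens for at most $(1/K+O(\eta))\alpha$ inputs. The bound for outputs is symmetric.

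(c) Take a uniform pair $(i,j)$, with the walks from $i$ to $p$, from $v$ to $j$, and from $i$ to $j$ of length $D+1$. Let $P$ be the forest path from $p$ to $v$; if there is none, we are done. By Lemma 3.3, for a fraction at least $1/4-O(\eta)$ of the pairs, the route from $i$ to $p$, along $P$, and on to $j$ never backtracks. If all three walks exist and lie in the forest, this route equals the third walk. Then $P$ is the edge $p\to v$, a contradiction. ∎

### 3.2. Dense rectangles come from nodes

Say that $i$ is *joined* to $j$ if there is a walk of length $D$ from $i$ to $j$. Let $W_\rho$ be the ball of radius $\rho$ about a node $v$.

**Lemma 3.8.** Let $\rho\le\sqrt{\log n}$. An input joined to more than $\log^4n$ outputs in $B(W_\rho)$ belongs to $A(W_{\rho+O(\log\log n)})$. The same holds with inputs and outputs exchanged.

*Proof.* Call the input $z$. For each of these outputs $j$, take a walk $P_j$ of length $D$ from $z$ and a walk $Q_j$ of length $b$ from $W_\rho$. Their union with a spanning tree of $W_\rho$ lies in $H(v,z)$.

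In this union, mark the edges of the spanning tree, and mark one incoming edge at each node outside $W_\rho$ that has one. Only $z$ can lack such an edge. By Lemma 3.4, at most $C+1$ edges are unmarked.

Put $b_0=\lfloor\log_K(n/l)\rfloor=b-O(\log\log n)$. By Lemma 3.3, each node reaches $O(\log^3n)$ outputs within $b_0$ steps. So for some $j$, the last $b_0$ edges of both $P_j$ and $Q_j$ are marked.

Trace these edges backwards from $j$. The two walks agree while they are outside $W_\rho$, and once inside they stay inside. Thus, $b_0$ steps before the end, they are at the same node or are both in $W_\rho$. In either case, position $a$ of $P_j$ is within distance $2(b-b_0)$ of $W_\rho$. ∎

**Proposition 3.9.** Let $I\subseteq U$ and $J\subseteq Y$, with $|I|/\alpha$ and $|J|/\beta$ in $[0.9,1.1]$. If all but a fraction $\kappa$ of the pairs in $I\times J$ are joined, then some node $w$ satisfies

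$$|I\setminus A_w|=O(\kappa)\alpha,\qquad |J\setminus B_w|=O(\kappa)\beta .$$

*Proof.* Delete from $I$ and $J$ the elements joined to less than $90\%$ of the other set. This removes a fraction at most $10\kappa$ of each. In the remaining sets $I',J'$, every element is joined to at least $80\%$ of the other set. Choose a walk $P_{ij}$ for each joined pair in $I'\times J'$.

We first show that these walks are local to one node. By Lemma 3.2, their union has $O(\log^{11}n)$ nodes. Some node $v$ therefore occupies position $a$ on $\Omega(\log^9n)$ of them. So $A_v\cap I'$ or $B_v\cap J'$ has size $\Omega(\log^{4.5}n)$. By symmetry, assume the latter.

At least $60\%$ of $I'$ is joined to at least half of $B_v\cap J'$. By Lemma 3.8, these inputs lie in $A(W_\rho)$ with $\rho=O(\log\log n)$. Every element of $J'$ is joined to at least $0.4|I'|$ of them. A second application of the lemma covers $J'$, and a third covers $I'$. The radius remains $O(\log\log n)$, so all the $P_{ij}$ are local to $v,v$.

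By Lemma 3.5, one forest contains $P_{ij}$ for all but a fraction $O(\kappa)$ of $I\times J$. By averaging, it contains a walk $P_{i_0j_0}=(w_0,\dots,w_D)$ with the following property: for all but a fraction $O(\kappa)$ of the pairs, it also contains $P_{ij}$, $P_{ij_0}$ and $P_{i_0j}$.

Let $\operatorname{in}(i)$ be the position where $P_{ij_0}$ joins this walk, and $\operatorname{out}(j)$ the position where $P_{i_0j}$ leaves it. For the pairs just described,

$$\operatorname{in}(i)\le\operatorname{out}(j). \tag{3}$$

Otherwise the forest path from $i$ to $j$ would run backwards along $P_{i_0j_0}$, whereas that path is $P_{ij}$.

If $\operatorname{in}(i)<a$, then $i\in A^{a-1}_{w_{a-1}}$. This set has at most $0.6|I|$ elements. Hence a fraction at least $0.4-O(\kappa)$ of $I$ has $\operatorname{in}(i)\ge a$. By (3), all but a fraction $O(\kappa)$ of $J$ has $\operatorname{out}(j)\ge a$, and so lies in $B_{w_a}$. Symmetrically, all but a fraction $O(\kappa)$ of $I$ lies in $A_{w_a}$. ∎

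### 3.3. Transmission of signals

A signal passes along a walk only if the other regulators take suitable values. This is the path sensitization used in circuit testing and in [3]. Here those values cannot be set, so we show that they occur often enough by chance. The next lemma is proved in Appendix A.

**Lemma 3.10.** There are constants $\omega,C_0>0$ with the following property. Place independent rules from $\mathcal D$ at the gates of any finite $K$-ary read-once formula. Let $\nu$ be its mean under independent uniform arguments. Then $\mathbb E(1-|\nu|)^{-\omega}\le C_0$.

Consider a clean stencil of length $L$ with last node $j$. Its *hull* $T$ is the union of the walks of length at most $L$ that end at $j$ and lie in the stencil, apart from at most $h+1$ initial edges. The hull is a tree. A node $w$ at depth $d$ in $T$ has *time* $t(w)=L-d$.

A *side node* is a node of $T$ outside the stencil whose successor in $T$ lies in the stencil. Each side node $z$ is the root of a complete $K$-ary subtree of height $\min\{h,t(z)\}$. The leaves of these subtrees are called the *leaves* of $T$.

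**Proposition 3.11.** There are constants $h,C_1$, depending only on $\mathcal D$ and $\varepsilon$, such that w.h.p. the network has the following property. Prescribe arbitrary values at the side nodes of any clean stencil. Then, with no input pinned, a fraction at least $n^{-C_1}$ of the initial states give every side node $z$ its prescribed value at time $t(z)$.

*Proof.* A stencil is specified by its last node and its edge labels, in at most $n^{K^2+1}$ ways. Fix one specification, expose its hull $T$, and suppose that $T$ is a tree. Note that $|T|=O(\log n)$.

*Step 1: independent bits for the leaves.* Call a leaf $w$ *tangled* if some walk of length between $1$ and $t(w)$ leads from $T$ to $w$. Call a node $y\notin T$ a *fork* if two walks of length at most $L$ from $y$ to $T$ begin with different edges. For an untangled leaf $w$, let $T_w$ be the union of the fork-free walks of length at most $t(w)$ that end at $w$. Induction along such a walk gives:

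> (∗) If $y\in T_w\setminus\{w\}$, every walk of length at most $L$ from $y$ to $T$ begins with the fork-free walk from $y$ to $w$.

Thus the $T_w$ are disjoint trees. The initial values of the nodes at depth $t(w)$ in $T_w$ are the *free bits* of $w$. The value $X_w=x_w(t(w))$ is a read-once formula in these bits and in values supplied by forks.

The supplied values depend on no rule or initial value in any $T_{w'}$. Indeed, a node that influences one of them has a walk of length at most $t(w)$ to $w$ through a fork. This walk meets $T$ only at its end, because $w$ is untangled. By (∗), it cannot start in any $T_{w'}$.

Let $\mu_w$ be the mean of $X_w$ over its free bits. Let $\nu_w$ be the mean when the supplied values are also replaced by independent uniform signs. Call a leaf *bad* if

- (i) it is tangled, or
- (ii) $|\mu_w-\nu_w|>n^{-\varepsilon/8}$, or
- (iii) $1-|\nu_w|<2n^{-\varepsilon/8}$.

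Call it *good* otherwise. Leaves of time $0$ are good.

*Step 2: few leaves are bad.* Fix $r$ leaves, where $r$ is a constant. In this step, probabilities refer to both the network and the initial state.

If all $r$ leaves satisfy (i), add the corresponding walks to $T$ as links. Each new node and each of the $r$ leaves gains an incoming edge, so there are at least $r$ closing steps. By (2), this has probability at most $n^{-\varepsilon r+o(1)}$.

Given the wiring, the $\nu_w$ are independent. By Lemma 3.10, all $r$ leaves satisfy (iii) with probability $O(n^{-\omega\varepsilon r/8})$.

For (ii), condition on the wiring, the non-free bits and the rules outside the trees $T_w$. The pairs $(\mu_w,\nu_w)$ are then independent. Sign symmetry gives the identity behind the annealed recursion of [6]:

$$\mathbb E\,f(\xi)f(\xi')=\sum_Sp(S)\prod_{k\in S}\xi_k\xi'_k . \tag{4}$$

Consider the branching process that starts at $w$ and, at each gate it reaches, selects the set $S$ of arguments with probability $p(S)$. Stop it at forks and at free bits. Apply (4) recursively. Then $\mathbb E\mu_w^2$ is the probability of reaching no free bit. Both $\mathbb E\mu_w\nu_w$ and $\mathbb E\nu_w^2$ equal the probability of reaching neither a free bit nor a fork. Hence

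$$\mathbb E(\mu_w-\nu_w)^2=\Pr(\text{the process reaches a fork but no free bit}).$$

Now generate the process on words of edge labels, independently of the wiring. Search it depth first until it dies out or first reaches depth $t(w)$. The last probability is at most the probability that this search meets a fork. By Markov's inequality, all $r$ leaves satisfy (ii) with probability at most

$$n^{\varepsilon r/4}\Pr(\text{all are untangled, and }r\text{ independent searches all meet forks}). \tag{5}$$

A search always has $O(\log n)$ pending words, and their number has drift $\lambda-1>0$. By Hoeffding's inequality, it visits more than $\log^2n$ words with probability $e^{-\Omega(\log^2n)}$. Discard this event and expose the searches. Each of their steps is closing with probability at most $n^{-1+o(1)}$.

On the event in (5), choose a fork in each search, and add its two walks to $T$ as links. Suppose that $k$ distinct forks are chosen. Every new node has an outgoing edge and each fork has two, so there are at least $k$ closing steps.

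There are also at least $r-k$ closing steps. Indeed, a search meets $T$ only at its own leaf, so it starts with new edges. It must therefore make a closing step to reach the fork of an earlier search.

Thus there are at least $r/2$ closing steps. By (2), the quantity (5) is at most $n^{-\varepsilon r/4+o(1)}$.

Choose $r$ large, and then choose $h$ with $2^h\ge3r$. There are $n^{o(1)}$ sets of $r$ leaves. Also, the product over untangled leaves satisfies $\mathbb E\prod_w(1-|\nu_w|)^{-\omega}\le C_0^{|T|}=n^{O(1)}$. Hence, for a suitable constant $C_2$, the following holds except with probability $n^{-K^2-2}$:

$$\text{fewer than }2^h\text{ leaves are bad},\qquad\prod_{w\text{ good}}(1-|\nu_w|)\ge n^{-C_2}. \tag{6}$$

This event does not depend on the free bits. By Markov's inequality and a union bound, w.h.p. the network is such that, for every clean stencil, (6) holds for at least half of the values of the non-free bits.

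*Step 3: reaching the prescribed values.* Fix such values, and fix the free bits of the bad leaves arbitrarily. The $X_w$ of the good leaves are independent. Each takes either value with probability at least $(1-|\nu_w|)/4$. So every assignment to them has probability at least $4^{-|T|}n^{-C_2}=n^{-O(1)}$. It remains to find one assignment that gives the prescribed values.

By (∗), up to time $L$ the free bits of $w$ affect $T$ only through $X_w$. The value of a bad leaf at its time is therefore determined by the good leaves of strictly smaller time.

Treat the side nodes in order of increasing time. The leaves of a side node share one time. So when a side node is treated, the values of its bad leaves are already determined. If it has a bad leaf, its subtree has height $h$. Making a non-canalizing rule constant requires fixing at least two arguments. By induction, making this subtree constant requires fixing at least $2^h$ leaves. Hence its good leaves can be assigned so that the side node takes its prescribed value. ∎

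### 3.4. The identification algorithm

The constant $r_1$ below is chosen in the proof. Step 2 uses the exhaustive sampling idea of [4].

**Algorithm 1.** Identify BCN (1).

*Step 1.* Consider every set of at most $K^2$ inputs, with every assignment of a pinning time $0$ or $a$ to each. Take $\lceil n^{C_1+1}\rceil$ samples for each such choice. Divide each sample among all vectors $u$ of pinned values, and record the outputs up to time $D+2$.

For an output $j$ and a time $L$, each sample gives a *table* $u\mapsto x_j(L)$. Call it *full* if it depends on all its arguments. Let $R_L$ be the set of pairs $(i,j)$ for which pinning $i$ alone, at time $0$, gave a full table.

*Step 2.* For every list of $r_1$ outputs, let $I$ consist of the $\lfloor\alpha\rfloor$ inputs with the most $R_D$-neighbours in the list. Let $J$ consist of the $\lfloor\beta\rfloor$ outputs with the most $R_D$-neighbours in $I$. Accept $(I,J)$ if $R_D$ has density at least $1-\kappa$ on $I\times J$.

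*Step 3.* Group accepted pairs whose sets $I$ share at least $0.8\alpha$ elements. Create one node $v$ for each group, with a representative $(I_v,J_v)$.

- Draw $p\to v$ if $R_{D+1}$ has density at least $0.9$ on $I_p\times J_v$.
- Place input $i$ at $v$ if it has at least $0.8\beta$ $R_b$-neighbours in $J_v$.
- Place output $j$ at $v$ if it has at least $0.8\alpha$ $R_a$-neighbours in $I_v$.

*Step 4.* Let $p_1,\dots,p_K$ be the regulators of $v$. For each tuple in $I_{p_1}\times\dots\times I_{p_K}\times J_v$, take a full table at time $D+1$, if there is one. Group these tables up to negations of the arguments and the value. Let $\varphi_v$ be a member of the largest group.

*Step 5.* For unate or asymmetric rules, find the remaining signs by the votes described below.

*Proof of Theorem 3.1.* The bounds on resources are immediate. Steps 2 and 3 use only experiments with two portions. Assume the conclusions of Sections 3.1–3.3.

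*The tables.* A pair in $R_L$ is connected by a walk of length $L$. Conversely, pin the first nodes of a clean $(v,d)$-stencil, shortened or not. No side node $z$ is affected at time $t(z)$, since that would give a second walk of length $L$.

Thus each stencil node with exactly one regulator in the stencil copies its signal, negates it, or is constant. By Assumption 2(a), some values of the side nodes make all these nodes non-constant. By Proposition 3.11, a full table appears except with probability $e^{-n}$. So w.h.p. this happens for all these stencils. For $d=1$ and $d=2$, every full table has the form

$$\pm f_v(\pm u_1,\dots,\pm u_K),\qquad \pm f_v\big(f_{p_1}(\pm u_{11},\dots,\pm u_{1K}),\dots,f_{p_K}(\pm u_{K1},\dots,\pm u_{KK})\big), \tag{7}$$

respectively. By Lemma 3.7(a), $R_D$ contains all but a fraction $\eta$ of each $A_v\times B_v$.

*Every accepted pair represents a node.* By Proposition 3.9 and Lemma 3.3, the sets of an accepted pair differ from $A_v$ and $B_v$, for some $v$, in a fraction $O(\kappa)$ of their elements. This $v$ is unique by Lemma 3.7(b).

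*Every node is represented.* Fix $v$, and let $Q_j$ be its fixed walk to $j\in B_v$. By Lemma 3.5, the $Q_j$ lie in one forest for all $j$ in a set $B^*$ of size at least $(1-\eta)|B_v|$. Draw $r_1$ outputs independently from $B^*$. Let $k$ be the least integer with $K^k\ge20r_1^2$. By Lemma 3.3, with probability at least $0.9$ their walks have distinct nodes at position $k$. They are then disjoint from that position on.

On this event, suppose that an input $i$ is joined to more than $C+1$ of the drawn outputs, by walks $P_j$. Let $w_j$ be the first node of the longest common final segment of $P_j$ and $Q_j$. The union of all these walks lies in $H(v,i)$, and all its nodes except possibly $v$ and $i$ have an incoming edge. So at most $C+1$ of its nodes have two or more.

If every $w_j$ had position greater than $k$ on $Q_j$, they would be distinct nodes of this kind. Hence some $w_j$ has position at most $k$, and $i$ belongs to

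$$Z=\bigcup\{A_w^{a+k}:\text{there is a walk of length }k\text{ from }v\text{ to }w\}.$$

The set $Z$ contains $A_v$, does not depend on the draw, and has size $O(r_1^4\alpha)$.

Let $\delta(i)$ and $\delta'(i)$ be the fractions of $B^*$ and of the list that are $R_D$-neighbours of $i$. By Hoeffding's inequality, the expected number of $i\in Z$ with $|\delta(i)-\delta'(i)|>\eta$ is at most $2e^{-2\eta^2r_1}|Z|$. For a large constant $r_1$, some list therefore has at most $\eta\alpha$ such inputs, and has $\delta'(i)\le(C+1)/r_1\le\eta$ outside $Z$. For this list,

$$\sum_{I}\delta\ \ge\ \sum_I\delta'-O(\eta)\alpha\ \ge\ \sum_{A_v}\delta'-O(\eta)\alpha\ \ge\ (1-O(\eta))\alpha .$$

Thus $R_D$ has density $1-O(\eta)$ on $I\times B_v$. By the choice of $J$, it also has density $1-O(\eta)$ on $I\times J$, so the pair is accepted. Proposition 3.9, applied to $I\times B_v$, and Lemma 3.7(b) show that the pair represents $v$.

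*Parts 1 and 2.* By Lemma 3.7(b), the groups in Step 3 correspond exactly to the nodes. If $p\to v$ is an edge, most pairs in $A_p\times B_v$ belong to a clean $(v,1)$-stencil. A single walk of a clean stencil is itself clean, so these pairs lie in $R_{D+1}$ by the argument for tables. The density in the edge test is therefore $1-O(\kappa)$. For a non-edge it is at most $3/4+O(\kappa)$, by Lemma 3.7(c).

The shortened stencils show that inputs and outputs pass the tests at their true positions. By Lemma 3.7(b), they fail everywhere else. In Step 4, all but a fraction $O(\kappa)$ of the tuples give clean stencils, so (7) proves part 2. Every vote below is won by the same margin.

*Part 3, unate rules.* Give an edge polarity $+1$ or $-1$ according to whether the rule increases or decreases in that argument. Let $\sigma_v(i)$ and $\tau_v(j)$ be the products of the polarities along the fixed walks from $i$ to $v$ and from $v$ to $j$. A full table of a clean $(v,0)$-stencil equals $\sigma_v(i)\tau_v(j)u$.

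Form the matrix of observed signs on $I_v\times J_v$, filling gaps arbitrarily. It agrees with $\sigma_v(i)\tau_v(j)$ outside a fraction $O(\kappa)$ of its entries. Try each column as a vector $\sigma_v'$, choose the best matching sign vector $\tau'_v$, and keep the best fit.

Some column has error $O(\kappa)$, so the best fit does too. Hence the averages of $\sigma_v\sigma'_v$ and $\tau_v\tau'_v$ have product $1-O(\kappa)$. There is therefore a sign $\gamma_v$ such that $\sigma'_v=\gamma_v\sigma_v$ and $\tau'_v=\gamma_v\tau_v$ outside a fraction $O(\kappa)$ of the entries.

For most tuples in Step 4, the full table $\Phi$ now satisfies

$$\tau'_v(j)\,\Phi\big(\sigma'_{p_1}(i_1)\xi_1,\dots,\sigma'_{p_K}(i_K)\xi_K\big)=\gamma_vf_v(\gamma_{p_1}\xi_1,\dots,\gamma_{p_K}\xi_K).$$

A vote gives the exact rules in the coordinates $\gamma_vx_v$. If $v$ is an input or an output, the shortened stencils reveal most values of $\tau_v$ or $\sigma_v$, and hence $\gamma_v$. Undoing these signs gives an equivalent network.

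*Part 3, asymmetric rules.* There is a unique sign $\gamma_v$ such that $\varphi_v$ is $\gamma_vf_v$ with some arguments negated. In the coordinates $\gamma_vx_v$, the rule at $v$ is $\varphi_v(\theta_{v1}\xi_1,\dots,\theta_{vK}\xi_K)$ for some signs $\theta_{vk}$. The second table in (7) becomes

$$\pm\varphi_v\big(\theta_{v1}\varphi_{p_1}(\pm u_{11},\dots),\dots,\theta_{vK}\varphi_{p_K}(\pm u_{K1},\dots)\big).$$

This representation is unique. Given two of them, fix all blocks of arguments but one so that the table is not constant. The two inner functions of that block agree up to sign, so by asymmetry they are equal. Asymmetry of $\varphi_v$ then determines the $\theta_{vk}$. A vote finds these signs.

If $v$ is an output, a shortened $(v,1)$-stencil gives the table $\gamma_v\varphi_v(\pm u_1,\dots,\pm u_K)$, which determines $\gamma_v$.

If $v$ is an input, take an edge $v\to w$, say the first argument of $w$, and a clean $(w,1)$-stencil. On the branch through $v$, pin $v$ itself at time $a$ instead of the first node. The side nodes are still unaffected, since otherwise that first node would have a second walk. A full table is then

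$$\pm\varphi_w(\theta_{w1}\gamma_vu_1,\pm u_2,\dots,\pm u_K),$$

which determines $\gamma_v$. Voting and undoing these signs completes the proof. ∎

### 3.5. Optimality and observability

The next bound is a counting argument, in the spirit of the lower bound in [2]. Parity rules satisfy Assumption 2 by Example 2.2.

**Theorem 3.12.** Let Assumptions 1–3 hold with $\mathcal D$ uniform on $\pm\xi_1\cdots\xi_K$. Suppose that each portion runs for at most $L$ steps and that $(m+l)(L+1)\le\sqrt n$. Then any algorithm finds the isomorphism class of the wiring with probability $o(1)$. This holds even with adaptive inputs and unlimited samples, portions and computation.

*Proof.* Condition on $U$ and $Y$. Over $\mathbb F_2$ the system is affine. Let the experimenter read all of $U\cup Y$ and add arbitrary values at $U$, which is enough to simulate pinning.

Put $N=|U\cup Y|(L+1)$. The record of a portion is $\zeta+\Gamma e\in\mathbb F_2^N$. Here $e$ lists the added values, $\Gamma$ is a fixed $N\times N$ matrix, and $\zeta$ is the free response of the sample. The vector $\zeta$ is uniform on an affine subspace.

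This subspace and $\Gamma$ determine the distribution of the algorithm's answer. There are at most $2^{3N^2}\le8^n$ possibilities for them. An isomorphism class of wirings arises from at most $n!\,(K!)^n$ tuples of permutations. So the probability of success is $O\big(8^n(K!)^n(n!)^{1-K}\big)=o(1)$. ∎

**Proposition 3.13.** If $m+l=o(n)$ and $n$ is large, no network in part 3 of Theorem 3.1 is O1-observable.

*Proof.* Choose a hidden node $w$ whose $K$ successors have only hidden regulators. Their regulators other than $w$ are distinct, since there are no short cycles.

None of the rules has the form $\xi_k$ times a function of the other arguments, since such a rule, depending on all arguments, is neither unate nor asymmetric. We can therefore set these regulators so that no successor depends on $x_w$. Two such states that differ only at $w$ have the same output, and the same next state under every input. ∎

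**Remark 3.14.** The constant $g$ and the exponents in Theorem 3.1 are large, and Algorithm 1 is not offered as a practical procedure. Theorem 3.12 shows that the exponent $1/2$ cannot be lowered for the class in Assumption 2 as a whole, with experiments of length $n^{o(1)}$. It does not exclude a smaller exponent for particular nonlinear rules.

Table 1 compares the results.

| Approach | Conditions | Data | What is recovered |
|---|---|---|---|
| [1] | all nodes measured, bounded in-degree | $O(\log n)$ transitions | wiring and rules |
| [5] | controllable; one input sequence separates all states | at least $2^n$ | state table, up to permuting states |
| [14] | O1-observable, divisible samples | at least $2^n$ | state table, up to permuting states |
| Theorem 3.1, parts 1–2 | Assumptions 1–3, $ml\ge n^{1+\varepsilon}$ | $n^{O(1)}$ | wiring, and rules up to negations |
| Theorem 3.1, part 3 | also all rules unate, or all asymmetric | $n^{O(1)}$ | the network, up to equivalence |

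*Table 1. Identification results for Boolean networks.*

## 4. Conclusions

Under Assumptions 1–3, dividing samples makes it possible to recover the wiring of an $n$-node BCN in polynomial time through $n^{1/2+\varepsilon}$ of its nodes. For unate or asymmetric rules the entire network is recovered up to equivalence, although it is unobservable.

Three questions remain open. Can the method be extended to short cycles, irregular degrees and canalizing rules? Do particular nonlinear rules, such as majority, allow fewer than $\sqrt n$ accessible nodes? What can be identified when the dynamics is noisy, so that the portions of a sample drift apart?

## Appendix A. Proof of Lemma 3.10

Place independent rules on the infinite $K$-ary tree. Let $M_t$ be the mean of the root when the nodes at depth $t$ are independent and uniform. By sign symmetry and multilinearity, $M_t$ is a martingale. For the same reason, $\nu$ is a conditional expectation of $M_t$ for large $t$. By Jensen's inequality, it suffices to bound $\mathbb EZ_t^\omega$ uniformly in $t$, where $Z_t=2/(1-|M_t|)$.

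Let $M=\lim M_t$ and $z=\Pr(|M|=1)$. By (4), $\mathbb EM^2$ is the extinction probability of a branching process with mean $\lambda>1$. Hence $z<1$. Also $M=f(M^{(1)},\dots,M^{(K)})$ for independent copies $M^{(k)}$, so $z=\psi(z)$. Assumption 2(c) gives $z=0$.

Each $Z_t$ is finite because no rule is constant. Therefore $\sup_tZ_t<\infty$ almost surely. Put $\delta=3^{-K-2}K^{-2}$. Choose $x\ge2$ with $\Pr(Z_t>x)\le\delta$ for all $t$, and choose $\omega>0$ with $x^{K\omega}\le2$.

The number $1/Z_t$ is the probability of the less likely value of the root. Fix the most biased argument of the root at its more likely value. The rule is non-canalizing, so both values of the root remain possible. Thus

$$Z_{t+1}\le\frac{2\prod_kZ_t^{(k)}}{\max_kZ_t^{(k)}}\le\prod_kZ_t^{(k)} .$$

In particular, $Z_{t+1}\le x^K$ unless two of the $Z_t^{(k)}$ exceed $x$.

Let $G_t=\mathbb E[Z_t^\omega;\,Z_t>x]$. Then $G_0=0$ and

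$$G_{t+1}\le2\delta+K^2G_t^2(2+G_t)^{K-2}.$$

By induction, $G_t\le3\delta$ for all $t$. Hence $\mathbb EZ_t^\omega\le3$. ∎
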